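# NP-HARDNESS AND A FULLY POLYNOMIAL APPROXIMATION SCHEME FOR SINGLE MACHINE SCHEDULING WITH POWER-LAW CONTROLLABLE PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that job $j$ takes time $(\theta_j/u_j)^k$ when it receives $u_j>0$ units of a resource, where $k>0$ is a fixed rational number. On a single machine, the total weighted completion time is to be minimized, either with the resource cost added or under a budget. This paper settles the complexity of these two problems. For every such $k$, both are NP-hard, have a fully polynomial time approximation scheme, and can be solved exactly with a pseudo-polynomial number of operations on real numbers. The algorithms rest on a rule for the order of any two jobs in an optimal sequence. The rule also proves the remaining case of the local–global conjecture of Bansal, Dürr, Thang and Vásquez. If the jobs have incompressible parts as well, the version with resource costs is strongly NP-hard.

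**Keywords** Controllable processing times, Speed scaling, NP-hardness, Approximation scheme, Local–global conjecture

**2020 MR Subject Classification** 90B35, 68Q25, 68W25

## § 1. Introduction

One machine has to process the jobs $J=\{1,\dots,n\}$ without preemption, starting at time 0. Job $j$ has a weight $w_j$, a workload $\theta_j$ and a resource price $c_j$, all positive integers. If it receives an amount $u_j>0$ of resource, its processing time is $(\theta_j/u_j)^k$. Throughout the paper, $k>0$ is a fixed rational number common to all jobs, and the $u_j$ have no individual bounds. We must choose a sequence and an allocation. With $C_j$ denoting the completion time of job $j$, the two standard versions are

$$\text{(COST)}\quad \min\ \sum_j w_jC_j+\sum_j c_ju_j,\qquad\qquad \text{(BUDGET)}\quad \min\ \sum_j w_jC_j\ \ \text{s.t.}\ \sum_j c_ju_j\le U .$$

The objective of (COST) goes back to Vickson [1], who let processing times decrease linearly with the resource. That linear model is NP-hard (see [2, 3]). Chen and Zhang [4], whose paper is our starting point, approximate it by passing to an equivalent problem with fixed data. We study the same objective in the other principal model of the field, the power law above (see the survey [5]).

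For this model even NP-hardness has been unknown. Shabtay and Kaspi [6] solved special cases and left the complexity open. The problem arose again in speed scaling, where Megow and Verschae [7] also record its complexity as open. They, and Dürr, Jeż and Vásquez [8], reduce it to minimizing a weighted sum of $\beta$-th powers of completion times, with $0<\beta<1$. The strongest guarantees known to us come from the approximation schemes of Stiller and Wiese [9] and of [7], whose running times are not polynomial in $1/\varepsilon$. Approximation in this model is also the subject of recent work by Heeger, Hermelin and Shabtay [10]. For a fixed finite set of speeds, NP-hardness and a fully polynomial time approximation scheme (FPTAS) are given in [7], but these do not cover the continuous model.

The main difficulty is that the better order of two jobs depends on when they are processed and on the jobs between them. Bansal, Dürr, Thang and Vásquez [11] conjectured that if one order is always better when the two jobs are adjacent, then every optimal sequence uses that order. They proved this *local–global conjecture* for $\beta\ge1$. For $0<\beta<1$, the range needed here, they proved it when the preferred job is the shorter one.

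We prove the following results.

1. (COST) and (BUDGET) are NP-hard for every fixed rational $k>0$.
2. Both have an FPTAS. Both can be solved exactly with $O(n^5\sum_j w_j)$ operations on real numbers.
3. The local–global conjecture holds for $0<\beta<1$. In fact, the completion time of a job in an optimal sequence determines exactly which longer jobs precede it.
4. With processing times $b_j+(\theta_j/u_j)^k$, (COST) is strongly NP-hard and has no FPTAS unless P = NP.

Section 2 recalls the reduction to a pure sequencing problem. Section 3 proves the order rule, and Section 4 derives the algorithms from it. Section 5 contains the hardness proofs.

## § 2. Equivalence of Two Problems

For an increasing function $f$, let $(\mathrm P_f)$ be the following problem. Job $j$ has a fixed length $p_j>0$ and a coefficient $a_j>0$. In a given sequence, $T_j$ is the total length of $j$ and its predecessors. The goal is to minimize
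$$Z=\sum_j a_jf(T_j).$$
We write $(\mathrm P_\beta)$ when $f(t)=t^\beta$. The next lemma is known (see [6–8]); we include its short proof.

**Lemma 2.1.** *Put $\beta=1/(k+1)$, $p_j=w_j$, $a_j=(c_j\theta_j)^{1-\beta}$ and $\Lambda=(k+1)k^{\beta-1}$. Fix a sequence, and let $Z$ be the value of the reversed sequence in $(\mathrm P_\beta)$. Then the best allocation has value $\Lambda Z$ in (COST) and $Z^{k+1}/U^k$ in (BUDGET).*

**Proof.** The number $T_j$ of the reversed sequence is the total weight of $j$ and its successors in the original one. Put $z_j=a_jT_j^\beta$, $y_j=c_ju_j$ and $Y=\sum_j y_j$. By Hölder's inequality,
$$\sum_j w_jC_j=\sum_j T_j\Big(\frac{\theta_j}{u_j}\Big)^k=\sum_j\frac{z_j^{k+1}}{y_j^k}\ge\frac{Z^{k+1}}{Y^k},$$
with equality when $y_j=Yz_j/Z$. In (BUDGET) the best choice is $Y=U$. In (COST), the sum $Z^{k+1}/Y^k+Y$ is smallest at $Y=k^\beta Z$, where it equals $\Lambda Z$. ∎

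In speed scaling with power $s^\alpha$ at speed $s$, a job of volume $v_j$ that receives energy $u_j$ takes time $(v_j^\alpha/u_j)^{1/(\alpha-1)}$. The same computation gives $(\mathrm P_\beta)$ with $\beta=1-1/\alpha$ and $a_j=v_j$. Our results on $(\mathrm P_\beta)$ therefore apply to that problem, without release dates, for every fixed rational $\alpha>1$.

## § 3. The Order of Two Jobs

In this section and the next, $f(t)=t^\beta$ with $0<\beta<1$.

**Lemma 3.1.** *For $a,b>0$, the ratio $\dfrac{f(x+b)-f(x)}{f(x)-f(x-a)}$ is strictly increasing in $x\ge a$.*

**Proof.** The ratio equals
$$\int_0^b(1+s/x)^{\beta-1}ds\Big/\int_0^a(1-s/x)^{\beta-1}ds.$$
As $x$ grows, the first integral increases and the second decreases. ∎

For jobs $i,j$ with $p_i<p_j$, define
$$R_{ij}(T)=\frac{f(T)-f(T-p_j)}{f(T)-f(T-p_i)}=1+\frac{f(T-p_i)-f(T-p_j)}{f(T)-f(T-p_i)},\qquad T\ge p_j .$$
By Lemma 3.1, $R_{ij}$ is strictly decreasing. Suppose that the two jobs are adjacent and the second one ends at time $T$. Comparing the two orders shows that $(j,i)$ is strictly better if $a_j/a_i>R_{ij}(T)$, and $(i,j)$ is strictly better if $a_j/a_i<R_{ij}(T)$. In case of equality they tie.

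To compare jobs that are not adjacent, we need one more inequality. For a fixed $t\ge0$, write
$$[x,y]=f(t+y)-f(t+x).$$

**Lemma 3.2.** *If $0<p<q$ and $D>0$, then*
$$[p,q]\,[D,D+q]\,[p+q,D+p+q]\ \ge\ [p,p+q]\,[D+p,D+q]\,[q,D+q].\tag{3.1}$$

**Proof.** Put $\nu=(1-\beta)/2$ and
$$\tau(v)=\ln\frac{\sinh(v/2)}{\sinh(\beta v/2)},\qquad v>0.$$
For $0<x<y$ we have
$$y^\beta-x^\beta=(y-x)(xy)^{-\nu}e^{-\tau(\ln(y/x))}.\tag{3.2}$$
Since $\sinh(\beta v/2)<\beta\sinh(v/2)$,
$$\tau''(v)=\frac{\beta^2}{4\sinh^2(\beta v/2)}-\frac1{4\sinh^2(v/2)}>0 .$$
Moreover, $\tau'(v)=\frac12\coth(v/2)-\frac\beta2\coth(\beta v/2)$ tends to $0$ as $v\to0$ and to $\nu$ as $v\to\infty$. Hence $\tau$ is convex and $0\le\tau'\le\nu$.

Write $\langle x,y\rangle=\ln\frac{t+y}{t+x}$. For $x<y$, this quantity decreases when $x$ and $y$ are increased by the same amount.

Apply (3.2) to the six factors in (3.1). The factors $y-x$ are $q-p$, $q$ and $D$ on both sides, so they cancel. After common endpoints are cancelled, $D$ and $D+p+q$ remain on the left, and $D+p$ and $D+q$ remain on the right. Put
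$$v_1=\langle D,D+q\rangle,\qquad v_2=\langle D+p,D+p+q\rangle.$$
The logarithm of the ratio of the left side to the right side is then $I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\nu(v_1-v_2)-\big(\tau(v_1)-\tau(v_2)\big),\\
I_2&=\big(\tau\langle p,p+q\rangle-\tau\langle p,q\rangle\big)-\big(\tau(v_2)-\tau\langle D+p,D+q\rangle\big),\\
I_3&=\tau\langle q,D+q\rangle-\tau\langle p+q,D+p+q\rangle .
\end{aligned}$$

We have $I_1\ge0$ because $v_1\ge v_2$ and $\tau'\le\nu$. We have $I_3\ge0$ because $\tau$ is increasing. The first bracket of $I_2$ is the increment of $\tau$ over the interval with left end $\langle p,q\rangle$ and length $\langle q,p+q\rangle$. The second is its increment over an interval with the smaller left end $\langle D+p,D+q\rangle$ and the smaller length $\langle D+q,D+p+q\rangle$. As $\tau$ is convex and increasing, $I_2\ge0$. ∎

The next theorem says that any two jobs of an optimal sequence would still be in a best order if the longer one were placed next to the shorter one, on the same side. Part (a) corresponds to the case treated in [11]. Part (b) is the new one.

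**Theorem 3.1.** *Let $0<\beta<1$ and $p_i<p_j$. In every optimal sequence for $(\mathrm P_\beta)$:*

(a) *if $j$ precedes $i$, then $a_j/a_i\ge R_{ij}(T_i)$;*

(b) *if $i$ precedes $j$, then $a_j/a_i\le R_{ij}(T_i+p_j)$.*

**Proof.** Put $p=p_i$ and $q=p_j$. Let $t$ be the starting time of the earlier of the two jobs. Let $K$ be the set of jobs between them, let $D\ge0$ be its total length, and put $E=D+p+q$.

(a) Define
$$H_+=\sum_{h\in K}a_h\big(f(T_h+p)-f(T_h)\big),\qquad H_-=\sum_{h\in K}a_h\big(f(T_h)-f(T_h-q+p)\big),$$
and put $\mu=R_{ij}(T_i)-1=[D+p,D+q]/[D+q,E]$. The times $T_h$ $(h\in K)$ and $t+q$ are at most $t+D+q$. So Lemma 3.1 gives
$$H_-\ge\mu H_+,\qquad [p,q]\ge\mu\,[q,p+q].$$
Moving $i$ to the position just after $j$ cannot lower the cost, so $H_+\ge a_i[p+q,E]$. Interchanging $i$ and $j$ cannot lower it either. Therefore
$$a_j[q,E]\ge a_i[p,E]+H_-\ge a_i\big([q,E]+[p,q]+\mu[p+q,E]\big)\ge a_i(1+\mu)[q,E].$$
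This proves (a).

(b) Put $\lambda=1/R_{ij}(T_i+p_j)=[q,p+q]/[p,p+q]$. We must show that $a_i\ge\lambda a_j$. For $D=0$ this is the comparison of adjacent jobs, so let $D>0$. Now define
$$H_+=\sum_{h\in K}a_h\big(f(T_h+q-p)-f(T_h)\big),\qquad H_-=\sum_{h\in K}a_h\big(f(T_h)-f(T_h-p)\big).$$
Since $T_h\le t+D+p$, Lemma 3.1 gives $H_+\le rH_-$, where $r=[D+p,D+q]/[D,D+p]$.

Neither moving $i$ to the position just after $j$ nor interchanging $i$ and $j$ lowers the cost. Hence
$$a_i[p,E]\ge H_-+a_j[D+q,E],\qquad a_i[p,E]+H_+\ge a_j[q,E].$$
Add $r$ times the first inequality to the second, use $H_+\le rH_-$, and divide by $1+r$. This gives
$$a_i[p,E]\ge a_j\Big([q,E]-\frac r{1+r}[q,D+q]\Big).$$
By Lemma 3.2,
$$\frac r{1+r}[q,D+q]=\frac{[D+p,D+q]\,[q,D+q]}{[D,D+q]}\le\frac{[p,q]}{[p,p+q]}[p+q,E]=(1-\lambda)[p+q,E].$$
Consequently
$$a_i[p,E]\ge a_j\big([q,p+q]+\lambda[p+q,E]\big)=\lambda a_j[p,E],$$
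which proves (b). ∎

**Corollary 3.1** (Local–global conjecture for $0<\beta<1$). *Suppose that, when jobs $g$ and $h$ are processed consecutively, the order $(g,h)$ is strictly better than $(h,g)$ for every starting time $t\ge0$. Then $g$ precedes $h$ in every optimal sequence for $(\mathrm P_\beta)$.*

**Proof.** Suppose that $h$ precedes $g$ in an optimal sequence. If their lengths differ, Theorem 3.1 gives an ending time $T\ge p_g+p_h$ at which the adjacent order $(h,g)$ is at least as good as $(g,h)$. This contradicts the hypothesis. If their lengths are equal, the hypothesis says that $a_g>a_h$, and interchanging the two jobs lowers the cost. ∎

## § 4. Exact and Approximation Algorithms

In this section $\beta\in(0,1)$ is a fixed rational number, and the lengths are positive integers with sum $W$. Each $a_j$ is given as a fixed positive rational power of a positive integer. This covers integer coefficients and the instances of Lemma 2.1, where $W=\sum_j w_j$.

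We split a sequence recursively at its shortest job. The plan resembles Lawler's decomposition for total tardiness [12], with Theorem 3.1 supplying the possible splits.

Number the jobs so that $p_1\le\dots\le p_n$, with jobs of equal length in order of nonincreasing $a_j$. Permuting jobs of equal length does not affect any other job. So we may fix an optimal sequence $\sigma^*$ in which such jobs appear in order of their indices. For $T=0,1,\dots,W$, let
$$B_i(T)=\{j:\ p_i<p_j\le T,\ \ a_j/a_i\ge R_{ij}(T)\}.$$

**Lemma 4.1.** *In $\sigma^*$, the jobs $j>i$ that precede $i$ are exactly those in $B_i(T_i)$.*

**Proof.** Let $j>i$. If $p_j=p_i$, then $j$ follows $i$ and is not in $B_i(T_i)$. Let $p_j>p_i$. If $j$ precedes $i$, then $j\in B_i(T_i)$ by Theorem 3.1(a). If $j$ follows $i$, then either $T_i<p_j$, or Theorem 3.1(b) gives
$$a_j/a_i\le R_{ij}(T_i+p_j)<R_{ij}(T_i).$$
In both cases $j\notin B_i(T_i)$. ∎

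Since $R_{ij}$ is decreasing, $B_i(T)$ grows with $T$. Thus the family $\mathcal B_i=\{B_i(T):0\le T\le W\}$ is a chain with at most $n$ members. Binary search finds the first $T$ at which each $j$ enters each chain, using $O(n^2\log(2W))$ tests in all. We also put $\mathcal B_0=\{\emptyset,J\}$.

A *state* is a tuple $X=(l,A,r,B)$ with $0\le l,r\le n$, $A\in\mathcal B_l$ and $B\in\mathcal B_r$. Its job set is
$$S(X)=\{j\in B\setminus A:\ j>\max(l,r)\}.$$
Suppose that $S(X)\neq\emptyset$, and let $i=\min S(X)$. Each $G\in\mathcal B_i$ defines two states
$$X'=(l,A,i,G),\qquad X''=(i,G,r,B).$$
Call $G$ a *split* of $X$ if $S(X)$ is the disjoint union of $S(X')$, $\{i\}$ and $S(X'')$. There are $O(n^4)$ states and $O(n^5)$ splits. They can be listed, together with the total lengths $p(S(X))$, in $O(n^6)$ operations.

A state with an empty job set *generates* the empty sequence. Any other state generates all sequences $(\sigma',i,\sigma'')$ such that, for some split, $X'$ generates $\sigma'$ and $X''$ generates $\sigma''$. Every sequence generated by $X$ is an ordering of $S(X)$. Let $X_0=(0,\emptyset,0,J)$.

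**Lemma 4.2.** *The state $X_0$ generates $\sigma^*$.*

**Proof.** Place a marker with index 0 at each end of $\sigma^*$. Consider two entries $l$ and $r$, with $l$ earlier, such that all jobs between them have index greater than $\max(l,r)$. Put $A=B_l(T_l)$, or $A=\emptyset$ if $l$ is the left marker. Put $B=B_r(T_r)$, or $B=J$ if $r$ is the right marker. By Lemma 4.1, the job set of $X=(l,A,r,B)$ consists exactly of the jobs between $l$ and $r$.

We show by induction on its size that $X$ generates this segment of $\sigma^*$. The empty case is clear. Otherwise, let $i$ be the least index in the segment. The pairs $(l,i)$ and $(i,r)$ have the same property as $(l,r)$, and their states are $X'$ and $X''$ for $G=B_i(T_i)$. Hence $G$ is a split, and the induction hypothesis applies to both parts.

Taking the two markers for $l$ and $r$ proves the lemma. ∎

**Theorem 4.1.** *Under the assumptions of this section, $(\mathrm P_\beta)$ can be solved exactly with $O(n^5W)$ arithmetic operations, comparisons and root extractions on real numbers. The same holds for (COST) and (BUDGET), with $W=\sum_j w_j$.*

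**Proof.** Let $V(X,t)$ be the least cost of a sequence generated by $X$ and started at time $t$. It is 0 if $S(X)=\emptyset$. Otherwise
$$V(X,t)=\min_{G}\big\{V(X',t)+a_if(t')+V(X'',t')\big\},\qquad t'=t+p(S(X'))+p_i,\tag{4.1}$$
where $G$ runs over the splits of $X$, and an empty minimum is $+\infty$.

By Lemma 4.2, $V(X_0,0)$ is the optimum. Only integers $0\le t\le W-p(S(X))$ are needed. Evaluating (4.1) in order of increasing $|S(X)|$ takes $O(n^5W)$ operations. This bound also covers the preparation, since $n\le W$. Lemma 2.1 gives the last statement. ∎

**Theorem 4.2.** *Under the assumptions of this section, $(\mathrm P_\beta)$ has a deterministic FPTAS. So do (COST) and (BUDGET), for every fixed rational $k>0$. For $0<\varepsilon\le1$, the scheme uses $O(n^6\varepsilon^{-1}\log(2W))$ operations on numbers whose length is polynomial in the input size and $1/\varepsilon$.*

**Proof.** With $k=1/\beta-1$, let $1/\delta=\lceil2(n+2)(k+1)/\varepsilon\rceil$. Keep the same states and splits. In the last term of (4.1), round $t'$ up to a power of $1+\delta$.

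Fix any recursive choice of splits starting from $X_0$. Suppose that a segment at depth $d$ has true starting time $t$. By induction on $d$, its time argument in the rounded recursion lies in the interval from $t$ to $(1+\delta)^dt$. The depth is at most $n$. So the rounded cost of this choice is at least its true cost and at most $(1+\delta)^n$ times that cost.

By Lemma 4.2, minimizing the rounded cost gives a sequence within a factor $(1+\delta)^n$ of the optimum. Every time argument that occurs is 0 or a power of $1+\delta$ between 1 and $(1+\delta)^nW$. There are $O(n\varepsilon^{-1}\log(2W))$ such values, which gives the stated number of operations.

It remains to deal with irrational numbers. Replace each term $a_if(t')$ by a rational upper estimate within a factor $1+\delta$. This loses one more factor $1+\delta$.

The tests defining $B_i(T)$ can be made exactly. Each asks for the sign of a sum of four terms $\pm m^{1/e}$, where the $m$ are nonnegative integers of polynomial length and $e$ is a fixed integer. Such a sum is an algebraic integer of degree at most $e^4$, and its conjugates have modulus at most $H=4\max m^{1/e}$. If the sum is nonzero, its norm has modulus at least 1, so its own modulus is at least $H^{-e^4}$. Polynomially many digits therefore determine its sign.

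We obtain a sequence with $Z$ at most $(1+\delta)^{n+1}$ times the optimum. For (COST) and (BUDGET), reverse it and take the allocation of Lemma 2.1, rounding each $u_j$ down to a rational number within a factor $1+\delta$. The budget is respected, and processing times grow by a factor of at most $(1+\delta)^k$. The overall ratio is at most
$$(1+\delta)^{(n+2)(k+1)}\le \exp(\varepsilon/2)\le1+\varepsilon.\qquad∎$$

## § 5. NP-Hardness

Both reductions below compare the cost of a job with the integral of $f$ over its processing interval. The sum of these integrals does not depend on the sequence. Jobs whose coefficient equals their length were used in a similar way by Höhn and Jacobs [13] for piecewise linear costs. For smooth costs, the coefficients need a second-order correction.

The first reduction works for a large class of concave functions.

**Theorem 5.1.** *Let $f:[0,\infty)\to[0,\infty)$ be a fixed increasing, concave and unbounded function that is $C^3$ and not affine on $(0,\infty)$. Suppose that, on each compact subinterval of $(0,\infty)$, $f$ and $f'$ can be evaluated at rational points in time polynomial in the length of the argument and the number of digits required. Then $(\mathrm P_f)$ with rational data is NP-hard.*

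**Proof.** Since $f$ is increasing, concave and unbounded, $f'>0$. The function $h=f''/f'$ is negative somewhere. If $h$ were nonincreasing, $f'$ would decay exponentially and $f$ would be bounded. So there are rational numbers $0<x<y$ such that $h$ is strictly increasing between $x$ and $y$. Fix them, and put
$$a^*=\frac{f(y)-f(x)}{f'(y)},\qquad \gamma=\frac{f'(x)-f'(y)}{2(f(y)-f(x))},\qquad \kappa=\frac12\int_x^y\big(h(y)-h(s)\big)f'(s)\,ds.$$
Then $\gamma\ge0$ and $\kappa>0$. The function $\psi=\gamma f+f'/2$ satisfies $\psi(x)=\psi(y)$.

We reduce from PARTITION (see [14]): given positive integers $q_1,\dots,q_m$ with even sum $2Q$, decide whether some of them sum to $Q$. Let $\eta=1/(NQ^3)$, where $N$ is a sufficiently large integer constant. The constants in $O(\cdot)$ below depend only on $f,x,y$. Create the following jobs:

- a *leading* job with length $x-\eta Q$ and coefficient $\eta^{-2}$;
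- a *long* job with length $y-x$ and coefficient $a^*$;
- for each $j$, a *short* job with length $p_j=\eta q_j$ and coefficient $p_j+\gamma p_j^2$.

Consider first a sequence that begins with the leading job. For each other job, with length $p$ and coefficient $a$, define its *excess* at completion time $T$ by
$$e(T)=af(T)-\int_{T-p}^Tf(s)\,ds.$$
The cost of the sequence is $\eta^{-2}f(x-\eta Q)+\int_{x-\eta Q}^{y+\eta Q}f$ plus the sum of the excesses.

Suppose that the short jobs before the long job have total length $\eta(Q+d)$. Here $d$ is an integer with $|d|\le Q$, and the long job ends at $y+\eta d$. Its excess satisfies
$$e'(y)=a^*f'(y)-f(y)+f(x)=0,\qquad e''(y)=a^*f''(y)-f'(y)+f'(x)=2\kappa.$$
Hence this excess is $e(y)+\kappa\eta^2d^2+O(\eta^3Q^3)$.

By Taylor's formula, a short job has excess $p_j^2\psi(T_j)+O(p_j^3)$. Its completion time is within $\eta Q$ of $x$ or of $y$. Since $\psi(x)=\psi(y)$, its excess is $p_j^2\psi(x)+O(p_j^2\eta Q)$ in either case. Summing, we get
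$$Z=Z_0+\kappa\eta^2d^2+O(\eta^3Q^3),\tag{5.1}$$
where
$$Z_0=\eta^{-2}f(x-\eta Q)+a^*f(y)+\int_{x-\eta Q}^xf+\int_y^{y+\eta Q}f+\psi(x)\sum_jp_j^2$$
does not depend on the sequence. The error in (5.1) is $O(\eta^2/N)$, so its modulus is less than $\kappa\eta^2/8$ for large $N$.

If the leading job is not first, it is delayed by at least $\eta$. Its cost then rises by at least $\eta^{-1}f'(y+1)$. All terms of $Z_0$ except the first are $O(1)$, so such a sequence costs more than $Z_0+\kappa\eta^2$ for large $N$.

Thus the optimum is at most $Z_0+\kappa\eta^2/8$ if the PARTITION instance is solvable, and at least $Z_0+7\kappa\eta^2/8$ otherwise.

Finally, replace each coefficient by a positive rational number within $\eta^4$ of it. This changes every cost by $O(m\eta^4)=O(\eta^3)$, which preserves the gap. The midpoint rule evaluates the two integrals in $Z_0$ within $O(\eta^3Q^3)$. So a rational threshold inside the gap can be computed in polynomial time. ∎

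**Theorem 5.2.** *For every fixed rational $\beta\in(0,1)$, $(\mathrm P_\beta)$ with integer data is NP-hard. For every fixed rational $k>0$, (COST) and (BUDGET) are NP-hard, even when all $c_j=1$.*

**Proof.** Theorem 5.1 applies to $f(t)=t^\beta$. Scaling all lengths, or all coefficients, multiplies the costs of all sequences by a common factor. So the data can be made integral.

For the second statement, start from these integer instances. Put $w_j=p_j$, $c_j=1$ and $U=1$. For an integer $M$, let $\theta_j$ be a positive integer within 1 of $(Ma_j)^{1/(1-\beta)}$. Then
$$|\theta_j^{1-\beta}/M-a_j|\le1/M.$$
A value of $M$ with polynomially many digits preserves the gap in the proof of Theorem 5.1. Lemma 2.1 transfers this gap to both problems. ∎

In the linear model of [4], part of each job may be incompressible. Adding this feature to the power law rules out an FPTAS.

**Theorem 5.3.** *Fix a rational $k>0$. If the processing times are $b_j+(\theta_j/u_j)^k$, with nonnegative integers $b_j$ in the input, then (COST) is strongly NP-hard. It has no FPTAS unless P = NP.*

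**Proof.** Let $\beta=1/(k+1)$, $f(t)=t^\beta$ and $c_j=1$. By the proof of Lemma 2.1, the problem is to sequence jobs of lengths $w_j$ so as to minimize
$$\sum_j\big(\Lambda\theta_j^{1-\beta}f(T_j)+b_jT_j\big).\tag{5.2}$$
We first construct an instance with job costs $a_jf(T_j)+g_jT_j$, where $a_j,g_j\ge0$ are real, and then round it.

We reduce from 3-PARTITION, which is strongly NP-complete (see [14]). Given integers $q_1,\dots,q_{3m}$ strictly between $Q/4$ and $Q/2$ with sum $mQ$, it asks whether they form $m$ groups of sum $Q$. Put $L=m(Q+1)$ and $\eta=1/(NL^4)$, with $N$ a large integer constant. The constants in $O(\cdot)$ now depend only on $k$. Create the following jobs:

- a leading job with length 1, $a=\eta^{-2}$ and $g=0$;
- for each $j$, an *item* job with length $p_j=\eta q_j$, $a=p_j$ and $g=-f''(1)p_j^2/2$;
- for $i=1,\dots,m$, a *separator* with length $\eta$, $a=0$ and $g=f(d_i)-f(d_i-\eta)$, where $d_i=1+\eta i(Q+1)$.

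As before, for large $N$ every optimal sequence begins with the leading job. The other jobs then fill the time from 1 to $1+\eta L\le2$. Up to a constant, the cost is the sum of their excesses
$$e(T)=af(T)+gT-\int_{T-p}^Tf(s)\,ds.$$

For an item job, Taylor's formula gives a point $\xi$ between 1 and $1+\eta L$ such that
$$e'(T)=\tfrac12p_j^2\big(f''(\xi)-f''(1)\big)=O(p_j^2\eta L).$$
So the total excess of the item jobs varies by only $O(\eta^4L^4)=O(\eta^3/N)$ over all these sequences.

For separator $i$ we have
$$e'(d_i)=0,\qquad e''(T)=f'(T-\eta)-f'(T)\ge\eta|f''(2)|.$$
Its completion time differs from $d_i$ by a multiple of $\eta$. If it does not end at $d_i$, its excess therefore exceeds the minimum $e(d_i)$ by at least $|f''(2)|\eta^3/2$.

All separators can end at their times $d_i$ if and only if the 3-PARTITION instance is solvable. For large $N$, the optimal values in the two cases are thus separated by a computable gap of size $\Omega(\eta^3)$. The optimal value itself is $O(\eta^{-2})$.

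Now let the weights $w_j$ be the lengths divided by $\eta$, and put $M=\eta^{-6}$. Choose positive integers $\theta_j$ and $b_j$ such that $\Lambda\eta^{-\beta}\theta_j^{1-\beta}$ and $b_j/\eta$ are within $O(1/\eta)$ of $Ma_j$ and $Mg_j$, respectively. For every sequence, (5.2) divided by $M$ then differs from the cost above by $O(m\eta^5)=O(\eta^4)$. So the gap persists.

All integers used are bounded by a polynomial in $L$, which proves strong NP-hardness. The relative gap is $\Omega(\eta^5)$, so an FPTAS would decide 3-PARTITION in time polynomial in $L$. ∎

By Theorems 4.2 and 5.2, an FPTAS is the strongest polynomial-time guarantee available for (COST) and (BUDGET) unless P = NP. Theorem 4.1 counts real operations because (4.1) compares sums of many radicals, whereas Theorem 4.2 holds in the ordinary bit model. Our algorithms use the common exponent and the absence of individual resource bounds, and we make no claim about them when either assumption is dropped.
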